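# A NECESSARY AND SUFFICIENT CONDITION FOR THE GLOBAL CONVERGENCE OF THE RESTRICTED BROYDEN CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study variable metric methods with Broyden parameters $\varphi_j\in[0,1]$ and strong Wolfe line searches with nonincreasing slope tolerances $\tau_j\in(0,1)$. In every dimension $n\ge2$ we determine exactly which sequences $\{\varphi_j\}$, $\{\tau_j\}$ guarantee $\liminf\|\nabla F(x_j)\|=0$ for all convex functions $F$ that are bounded below and have a Lipschitz continuous gradient. The counterexamples are infinitely differentiable and have unbounded level sets. Suppose in addition that $F$ has a minimizer at which the Hessian is positive definite and Lipschitz continuous. Then the same condition gives superlinear convergence, provided $\tau_j\to0$ or the unit step is taken whenever it is admissible.

AMS Subject Classification: 90C53, 90C30

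Key Words: Broyden class, DFP method, Wolfe conditions, global convergence, superlinear convergence.

## SIGNIFICANCE AND EXPLANATION

The user of a variable metric method chooses an update formula and an accuracy for the line search, and may change both from one iteration to the next. A less stable formula can be compensated by a more accurate search. For the formulas between BFGS and DFP we find exactly how much compensation is needed on smooth convex functions that are bounded below.

## 1. Introduction

A variable metric method for minimizing a function $F(x)$ of $n$ variables computes its search directions from matrices $B_j$ which approximate the Hessian. In Broyden's class [2] the update of $B_j$ depends on a parameter $\varphi_j$. The values $0$ and $1$ give the BFGS and the DFP method, and the interval $[0,1]$ gives the restricted class.

For the optimal step size, convergence on convex functions follows from the work of Powell [14], [15] and Dixon [8]. Powell [16] later proved that the Wolfe conditions suffice for the BFGS method. Ritter [18] obtained global and superlinear convergence for Broyden's class with a non-optimal step size. Except in the BFGS case, his step has to pass two additional tests (Conditions 1 and 3 of [18]), both involving the updated matrix.

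Byrd, Nocedal and Yuan [5] showed that the Wolfe conditions alone suffice if $0\le\varphi_j\le1-\delta$ for a fixed $\delta>0$. For the BFGS method explicit global rates are now known [7], [10]. For the DFP method Lenard [11], Yuan [20] and Pu [17] proved convergence under additional hypotheses on the line search or the iterates. Recently Liu, Wang, Wen, Yuan and Zhang [12] showed that the DFP method with fixed Wolfe constants can fail on a uniformly convex function with a Hölder continuous Hessian. They also proved convergence for uniformly convex functions of two variables with a Lipschitz continuous Hessian.

These results do not say how closely, or how often, $\varphi_j$ may approach $1$, nor how much accuracy in the line search makes up for it. We answer both questions. Let the $j$-th search reduce the modulus of the directional derivative by the factor $\tau_j$, where $\{\tau_j\}$ is nonincreasing, and put $\ell_j=\log(j/\tau_j)$. For $n\ge2$, we show that $\liminf\|\nabla F(x_j)\|=0$ is guaranteed on all convex functions that are bounded below and have a Lipschitz continuous gradient if and only if some nonincreasing sequence $\mu_j\in[0,1]$ satisfies

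$$\sum_j(\varphi_j+\mu_j-1)_+^2<\infty,\qquad \sum_j\mu_j(\ell_{j+1}-\ell_j)=\infty .$$

Here $t_+=\max\{t,0\}$. On this class of functions the criterion has the following consequences.

- With fixed Wolfe constants and nondecreasing $\varphi_j$, the exact condition is $\sum(1-\varphi_j)/j=\infty$. Thus $\varphi_j$ may tend to $1$.
- The tolerances $\tau_j=\exp(-\sqrt j)$ suffice for all parameters in $[0,1]$. For the DFP method no tolerance $\exp(-j^\gamma)$ with $\gamma<1/2$ suffices.
- With fixed Wolfe constants, the BFGS method can fail if the DFP formula is substituted merely at the iterations $1,4,9,16,\dots$.

Under the criterion we also obtain the conclusions of Ritter's superlinear convergence theorem for the restricted class, without either of his tests. Two limitations should be noted. We do not treat Ritter's formulas with $\beta_1\beta_2<0$, which lie outside the restricted class. Also, our counterexamples have unbounded level sets. For bounded level sets we prove necessity only for an iteration bound that does not depend on their diameter.

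Section 2 contains the step size rules and some identities. Global convergence is proved in Section 3, superlinear convergence in Section 4, and the necessity of the criterion in Section 5.

## 2. Basic properties of the restricted Broyden class

We work in $E^n$ with the Euclidean norm, and a prime denotes transposition. Let $x_1$ be the initial point, $S=\{x\mid F(x)\le F(x_1)\}$, $F^*=\inf F$ and $g_j=\nabla F(x_j)$.

**Assumption 1.** $F$ is convex, bounded below and differentiable near $S$. There is $L>0$ such that for $x,\bar x\in S$

$$F(x)\ge F(\bar x)+\nabla F(\bar x)'(x-\bar x)+\frac{\|\nabla F(x)-\nabla F(\bar x)\|^2}{2L},\tag{2.1}$$

$$\|\nabla F(x)\|^2\le2L(F(x)-F^*).\tag{2.2}$$

This holds for every convex function that is bounded below and has an $L$-Lipschitz gradient [13, Theorem 2.1.5]. It also holds under Ritter's assumption that $F$ is convex, $S$ is bounded and $F$ is $C^2$ near $S$. Indeed, the usual proofs take one gradient step with step size $1/L$, and for large $L$ this step stays in a fixed compact neighborhood of $S$.

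Let $B_1$ be symmetric and positive definite, and write $H_j=B_j^{-1}$. With a step size $\sigma_j>0$ and a parameter $\varphi_j\in[0,1]$, the method is

$$s_j=-\sigma_jH_jg_j,\qquad x_{j+1}=x_j+s_j,\qquad y_j=g_{j+1}-g_j,$$

$$B_{j+1}=B_j-\frac{B_js_js_j'B_j}{s_j'B_js_j}+\frac{y_jy_j'}{s_j'y_j}+\varphi_j(s_j'B_js_j)w_jw_j',\qquad w_j=\frac{y_j}{s_j'y_j}-\frac{B_js_j}{s_j'B_js_j}.\tag{2.3}$$

We assume that $g_j\ne0$ for all $j$, since otherwise a minimizer has been found. Fix $0<c<1/2$ and tolerances $1>\tau_1\ge\tau_2\ge\dots>0$.

**Condition 1.** For all $j$, with $c_j=c$,

$$|g_{j+1}'s_j|\le\tau_j|g_j's_j|,\tag{2.4}$$

$$F(x_{j+1})\le F(x_j)+c_j\,g_j's_j.\tag{2.5}$$

These are the strong Wolfe conditions. They have a solution whenever $c_j<\tau_j$, but may have none otherwise. For bounded level sets we therefore also admit a weaker rule, which always has a solution.

**Condition 1′.** $S$ is bounded, and (2.4) and (2.5) hold with $c_j=\min\{c,\tau_j/2\}$.

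The method and both conditions are invariant under linear changes of variables. We put

$$\theta_j=\frac{g_{j+1}'s_j}{g_j's_j},\qquad \hat s_j=\frac{s_j}{1-\theta_j},\qquad \hat y_j=\frac{y_j}{1-\theta_j},\qquad \hat g_j=g_j+\hat y_j,\qquad \Delta_j=\hat s_j'\hat y_j .$$

For a quadratic function $\hat s_j$ would be the optimal step and $\hat g_j$ the resulting gradient. In general

$$\hat g_j's_j=0,\qquad g_{j+1}=\hat g_j-\theta_j\hat y_j=(1-\theta_j)\hat g_j+\theta_jg_j,\qquad \Delta_j=-g_j'\hat s_j>0.\tag{2.6}$$

In particular $s_j'y_j>0$, so every $B_j$ is positive definite. We further define

$$\lambda_j=\frac1{g_j'H_jg_j},\quad b_j=\hat g_j'H_j\hat g_j,\quad T_j=\operatorname{tr}B_j,\quad X_j=\lambda_j\|g_j\|^2,\quad p_j=\frac{\Delta_j}{\|g_j\|^2}.$$

The number $X_j$ lies between the extreme eigenvalues of $B_j$, so $X_j\le T_j$. The following lemma is purely algebraic.

**Lemma 1.** For every $j$,

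$$B_{j+1}=B_j-\lambda_jg_jg_j'+\frac{\hat y_j\hat y_j'}{\Delta_j}+\varphi_j\lambda_j\hat g_j\hat g_j',\tag{2.7}$$

$$\det B_{j+1}=\frac{1+\varphi_j\lambda_jb_j}{X_jp_j}\det B_j.\tag{2.8}$$

If $\hat g_j\neq0$ and $\hat\lambda_j=\varphi_j\lambda_j+1/b_j$, then

$$\hat g_j'H_{j+1}\hat g_j=\frac1{\hat\lambda_j},\qquad \frac1{\lambda_{j+1}}=\frac1{\hat\lambda_j}+\theta_j^2\Delta_j.\tag{2.9}$$

*Proof.* We omit the index $j$. From $Bs=-\sigma g$ we get $s'Bs=\lambda(g's)^2$ and $w=-\hat g/g's$, which gives (2.7).

Let $\bar B$ be the sum of the first three terms in (2.7), that is, the BFGS update. The standard formulas for this update are

$$\frac{\det\bar B}{\det B}=\frac{s'y}{s'Bs}=\frac1{\lambda\Delta},\qquad \bar B^{-1}=\Big(I-\frac{sy'}{s'y}\Big)H\Big(I-\frac{ys'}{s'y}\Big)+\frac{ss'}{s'y}.$$

Since $s'\hat g=0$, we have $\hat g'\bar B^{-1}\hat g=b$. Also $\lambda\Delta=Xp$. The formulas for the determinant and the inverse of the rank one modification $\bar B+\varphi\lambda\hat g\hat g'$ now give (2.8) and the first part of (2.9). The second part follows from (2.6) and $H_{j+1}\hat y=\hat s$. ∎

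Adding two instances of (2.1) shows that $\|\hat y_j\|^2\le L\Delta_j$. Hence

$$T_{j+1}\le T_j-X_j+L+\varphi_j\lambda_j\|\hat g_j\|^2.\tag{2.10}$$

From (2.8) we obtain

$$\prod_{i<j}X_ip_i\ge\frac{\det B_1}{\det B_j}.\tag{2.11}$$

## 3. Convergence

We write

$$\delta_j=1-\varphi_j,\qquad \ell_j=\log(j/\tau_j),\qquad e_j=\ell_{j+1}-\ell_j>0 .$$

**Condition 2.** There are numbers $1\ge\mu_1\ge\mu_2\ge\dots\ge0$ such that

$$\sum_{j=1}^\infty(\mu_j-\delta_j)_+^2<\infty\qquad\text{and}\qquad\sum_{j=1}^\infty\mu_je_j=\infty .$$

All $\mu_j$ are then positive. We shall use summation by parts in the following form: if the partial sums of one sequence dominate those of another, this remains true after both sequences are multiplied by a nonincreasing nonnegative sequence.

As in [16] and [5], we compare traces and determinants. Here, however, the trace may grow faster than any power of $j$ over long periods, and we can control it only at suitably chosen indices.

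The next two lemmas serve both this section and the next. In both, Assumption 1, Condition 2 and (2.4) are in force. We also suppose that, for some $A\ge1$, some $v_i\ge0$ and all $m\le i\le J$,

$$\|\hat g_i\|^2\le(1+v_i)\|g_i\|^2,\quad \sum_{l\le J}v_l^2\le A,\quad \Delta_i\le A,\quad \|g_i\|^2\le A\min\{1,\|g_m\|^2\}.\tag{3.1}$$

By the *data* we mean $A$, $L$, $n$, $B_1$ and the sequences $\{\varphi_j\},\{\tau_j\},\{\mu_j\}$. Constants $C$, and the constants in $O(\cdot)$, depend only on the data and may change from line to line.

**Lemma 2.** For every $k_0\ge2$ there is $k_1$, depending only on $k_0$ and the data, with the following property. If (3.1) holds with $J\ge k_1$, then for some $k\in[k_0,k_1]$

$$T_j+\sum_{i<j}X_i\le Ck\,(k/\tau_k)^{1/200}\qquad\text{for all }j\le k.\tag{3.2}$$

*Proof.* Put $r_i=(\mu_i-\delta_i)_+$ and $\nu_i=(v_i+r_i-\mu_i/2)_+$. By (2.10) and (3.1),

$$T_{i+1}\le T_i+L+(v_i-\delta_i)X_i.\tag{3.3}$$

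Since $\delta_i\ge\mu_i-r_i$ and $X_i\le T_i$, this gives $T_{i+1}+\frac12\mu_iX_i\le(1+\nu_i)T_i+L$. By induction, for $j\le k\le J$,

$$T_j+\frac12\sum_{i<j}\mu_iX_i\le(T_1+Lk)\exp\Big(\sum_{i<k}\nu_i\Big).$$

Let $\mu_0=1$ and

$$U_k=\sum_{i<k}\Big(\nu_i+\log\frac{\mu_{i-1}}{\mu_i}\Big)=\sum_{i<k}\nu_i-\log\mu_{k-1}.$$

The left side of (3.2) is then at most $2(T_1+Lk)\exp U_k$. It remains to find $k$ with $U_k\le\ell_k/200$.

We have $\mu_i\nu_i\le(v_i+r_i)^2/2$ and $\mu_i\log(\mu_{i-1}/\mu_i)\le\mu_{i-1}-\mu_i$. Therefore

$$\sum_{i<J}\mu_i(U_{i+1}-U_i)\le C.$$

Suppose that $U_k>\ell_k/200$ for all $k\in[k_0,k_1]$. Then $200\,U_k\ge\sum_{k_0\le i<k}e_i$ for all $k\le k_1$, and summation by parts yields $\sum_{k_0\le i<k_1}\mu_ie_i\le200\,C$. By Condition 2 this is false for large $k_1$. ∎

If $\tau_k$ is not too small, (3.2) is an almost linear bound. Otherwise the line searches after the $k$-th are so accurate that Powell's argument for the optimal step size [14], [15] can be imitated for a long time. To do so we separate from $B_j$ its rank one part along $g_j$, as Ritter [18] also does.

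**Lemma 3.** For every $N_0$ there is $J$, depending only on $N_0$ and the data, with the following property. If (3.1) holds, there are integers $j\le N\le J$ with $N\ge N_0$ such that $T_i\le N^2$ for all $i\le j$, and

$$\|g_j\|\le N^{-5}\qquad\text{or}\qquad\sum_{i<j}p_i\ge N^{3/4}.\tag{3.4}$$

*Proof.* Take $k_0\ge N_0$ large in terms of the data. Let $k_1$ and $k$ be as in Lemma 2, with $J\ge\max\{k_1,\tau_{k_1}^{-1/8}\}$.

*Case 1: $\tau_k\ge k^{-19}$.* The right side of (3.2) is at most $Ck^{1.1}\le k^2$. By (2.11) and the inequality between the geometric and arithmetic means,

$$\Big(\frac1{k-1}\sum_{i<k}p_i\Big)\Big(\frac1{k-1}\sum_{i<k}X_i\Big)\ge\big(k^{-2n}\det B_1\big)^{1/(k-1)}\ge\frac12 .$$

Thus $\sum_{i<k}p_i\ge k^{0.9}/C\ge k^{3/4}$, and we take $j=N=k$.

*Case 2: $\tau_k<k^{-19}$.* Let $N=\lfloor\tau_k^{-1/8}\rfloor$. Both $k$ and the right side of (3.2) are at most $C\tau_k^{-11/190}$. Since $11/190<1/16$, they are at most $\sqrt N$. Moreover $|\theta_m|\le N^{-8}$ for $m\ge k$.

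Let $j$ be the first index $\ge k$ such that $\|g_j\|\le N^{-5}$ or $j=N$. With $C_1=(1+3A)(L+2)$ we claim that

$$T_i\le C_1N\qquad(k\le i<j).\tag{3.5}$$

This holds for $i=k$. Suppose that it holds up to $i$ and that $i+1<j$. Let $k\le m\le i$. By (3.3), $T_{m+1}\le N^2$. By (2.6) and (3.1), $\|\hat g_m-g_{m+1}\|\le CN^{-8}$, whereas $\|g_{m+1}\|>N^{-5}$. Hence

$$\|\hat g_m\|^2=(1+O(N^{-3}))\|g_{m+1}\|^2 .$$

The first part of (2.9) gives $\hat\lambda_m\|\hat g_m\|^2\le T_{m+1}$, so $\hat\lambda_m\le2N^{12}$. The second part then gives $\hat\lambda_m/\lambda_{m+1}=1+\theta_m^2\Delta_m\hat\lambda_m=1+O(N^{-4})$. As $X_{m+1}\le N^2$, we conclude that

$$\tfrac12X_{m+1}\le\hat\lambda_m\|\hat g_m\|^2\le X_{m+1}+1.\tag{3.6}$$

Put $W_m=\|\hat g_m\|^2/b_m$. By (2.10), (3.6) and the definition of $\hat\lambda_m$,

$$(T_{m+1}-X_{m+1})+W_m\le(T_m-X_m)+L+1 .$$

Summing over $m$, we obtain

$$(T_{i+1}-X_{i+1})+\sum_{m=k}^iW_m\le(L+2)N,\tag{3.7}$$

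and both terms on the left are nonnegative. By (2.9), $\lambda_{m+1}\le\lambda_m+1/b_m$. By (3.1), $\|g_{i+1}\|^2\le A\|g_{m+1}\|^2\le2A\|\hat g_m\|^2$. Therefore

$$X_{i+1}\le AX_k+2A\sum_{m=k}^iW_m\le3A(L+2)N .$$

Together with (3.7) this proves (3.5). Using (3.2) and (3.3) we get $T_i\le N^2$ for all $i\le j$.

If $\|g_j\|\le N^{-5}$ we are done. Otherwise $j=N$, and we put $M=N-1$. For $k\le m<M$, (2.8) and (3.6) give

$$\frac{\det B_{m+1}}{\det B_m}=\frac{\hat\lambda_m\|\hat g_m\|^2}{W_mX_mp_m}\ge\frac{X_{m+1}}{X_m}\cdot\frac1{2W_mp_m}.$$

We multiply these inequalities and use (2.11) at the index $k$. Since $X_M$ is at least the smallest eigenvalue of $B_M$,

$$\prod_{i<M}p_i\cdot\prod_{i\le k}X_i\cdot\prod_{k\le m<M}2W_m\ \ge\ \frac{X_M\det B_1}{\det B_M}\ \ge\ N^{-2(n-1)}\det B_1 .$$

By (3.2) and (3.7), the $M$ factors of the second and third products have sum at most $CN$. Their product is thus at most $C^M$. Consequently the geometric mean of $p_1,\dots,p_{M-1}$ is at least $1/C$, and $\sum_{i<j}p_i\ge N/C\ge N^{3/4}$. ∎

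**Theorem 1.** Let Assumption 1, Condition 2, and Condition 1 or 1′ be satisfied.

i) We have $\liminf\|g_j\|=0$. More precisely, for every $\varepsilon>0$ there is $J$ with $\min_{j\le J}\|g_j\|<\varepsilon$. The number $J$ depends only on $\varepsilon$, $L$, $n$, $B_1$, $c$, the sequences $\{\varphi_j\}$ and $\{\tau_j\}$, and an upper bound for $F(x_1)-F^*$. If only Condition 1′ holds, it also depends on the diameter of $S$.

ii) If $S$ is bounded, then $F(x_j)\to F^*$, $g_j\to0$, and all cluster points of $\{x_j\}$ minimize $F$.

*Proof.* Under Condition 1 we have $F(x_j)-F(x_{j+1})\ge c(1-\tau_1)\Delta_j$. Hence $\sum\Delta_j$ and $\sum\|\hat y_j\|^2$ are bounded.

Under Condition 1′ we have $c_j\ge c\tau_j$. Then (2.1), (2.4) and (2.5) give

$$\frac{\|y_j\|^2}{2L}\le F(x_j)-F(x_{j+1})+g_{j+1}'s_j\le\Big(1+\frac1c\Big)\big(F(x_j)-F(x_{j+1})\big).$$

Moreover $\Delta_j\le\|\hat y_j\|\operatorname{diam}S/(1-\tau_1)$. In either case there is a constant $C_2$, depending only on the quantities listed, such that

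$$\sum_i\|\hat y_i\|^2\le C_2,\qquad\sum_i\Delta_i^2\le C_2 .$$

Suppose that $\|g_i\|\ge\varepsilon$ for $i\le J$. By (2.2), the hypotheses (3.1) hold with $v_i=2\|\hat y_i\|/\varepsilon+\|\hat y_i\|^2/\varepsilon^2$ and an $A$ that does not depend on $J$. By the Cauchy–Schwarz inequality, $\sum_{i<j}p_i\le\sqrt{C_2N}/\varepsilon^2$ for $j\le N\le J$. For large $N_0$, and $J$ as in Lemma 3, both alternatives in (3.4) are therefore impossible. This proves i).

If $S$ is bounded, convexity gives $F(x_j)-F^*\le\|g_j\|\operatorname{diam}S$. Since $F(x_j)$ decreases, ii) follows from i) and (2.2). ∎

If $\inf\tau_j>0$, Case 2 of Lemma 3 does not occur, and under Condition 1 the proof uses only $\theta_j\le\tau_j$. In that case Theorem 1 also holds for the weak Wolfe conditions used in [5].

## 4. Superlinear convergence

**Assumption 2.** $F$ has a minimizer $z$ and is $C^2$ near $z$. Its Hessian $G(x)$ is positive definite at $z$, and $\|G(x)-G(z)\|=O(\|x-z\|)$.

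In this section Assumptions 1 and 2, Condition 2, and Condition 1 or 1′ are in force. Constants may now depend on the whole sequence of iterates.

The minimizer is unique, so $S$ is bounded, and $x_j\to z$ by Theorem 1. After a linear change of variables we may assume that $G(z)=I$. Put $\varepsilon_j=\|x_j-z\|$. The numbers $\varepsilon_j^2$, $\|g_j\|^2$ and $F(x_j)-F^*$ lie within constant factors of one another. Therefore

$$\varepsilon_j\le C\varepsilon_i\quad(j\ge i),\qquad\|\hat y_j-\hat s_j\|\le C\varepsilon_j\|\hat s_j\|,\qquad\Delta_j=(1+O(\varepsilon_j))\|\hat s_j\|^2.\tag{4.1}$$

By Taylor's theorem,

$$F(x_j)-F(x_{j+1})=|g_j's_j|-\big(\tfrac12+o(1)\big)s_j'y_j=\Big(\frac{1+\theta_j}2+o(1)\Big)|g_j's_j| .$$

Since $|\theta_j|\le\tau_1$, it follows that $F(x_j)-F(x_{j+1})\ge\Delta_j/C$. Hence

$$\sum_j\Delta_j<\infty,\qquad\varepsilon_j\le C\exp\Big(-\frac1C\sum_{i<j}p_i\Big).\tag{4.2}$$

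Finally, $g_j'\hat s_j=-\hat s_j'\hat y_j$ gives the identity

$$\|\hat g_j\|^2-\|g_j\|^2=-\|\hat s_j\|^2+2g_j'(\hat y_j-\hat s_j)+\|\hat y_j-\hat s_j\|^2.\tag{4.3}$$

Lemma 3 gives information only at selected indices. A bounded deterioration argument in the manner of [3] extends it to the whole sequence.

**Lemma 4.** The sequence $\{\|B_j\|\}$ is bounded, and $\sum\varepsilon_j<\infty$.

*Proof.* By (4.1) and (4.3), $\|\hat g_j\|^2\le(1+C\sqrt{\Delta_j})\|g_j\|^2$. In view of (4.1) and (4.2), the hypotheses (3.1) hold with a single $A$ for all $J$. By Lemma 3 and (4.2) there are arbitrarily large $N$, and indices $j_0\le N$, such that

$$\|B_i\|\le N^2\quad(i\le j_0),\qquad\varepsilon_{j_0}\le CN^{-5}.$$

Let $P_j=I-y_js_j'/s_j'y_j$. Since $\varphi_j\le1$, the matrix $B_{j+1}$ is bounded above by the DFP update $P_jB_jP_j'+y_jy_j'/s_j'y_j$. By (4.1), $P_jP_j'+y_jy_j'/s_j'y_j=I+O(\varepsilon_j)$. Thus

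$$\|B_{j+1}\|\le(1+C\varepsilon_j)\max\{1,\|B_j\|\}.\tag{4.4}$$

Suppose that $m\ge j_0$ and $\|B_i\|\le2N^2$ for all $i\le m$. If $N$ is large, (2.11) and the inequality between the means give $\sum_{i<j}p_i\ge j/(4N^2)$ for $N^4\le j\le m$. By (4.1) and (4.2),

$$\sum_{j=j_0}^m\varepsilon_j\le CN^4N^{-5}+C\sum_{j\ge N^4}\exp\Big(-\frac j{CN^2}\Big).$$

The right side does not depend on $m$ and tends to zero as $N\to\infty$. For one sufficiently large $N$, (4.4) therefore yields $\|B_{m+1}\|\le2N^2$. Both assertions follow by induction on $m$. ∎

The passage from summable errors to superlinear convergence is classical [6], [9]. We carry it out with the function of Byrd and Nocedal [4], which also gives the square summability statements of [18].

**Theorem 2.** Let Assumptions 1 and 2, Condition 2, and Condition 1 or 1′ be satisfied. Call a step size admissible if it satisfies (2.4) and (2.5).

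i) The sum $\sum\|x_j-z\|$ is finite, and $\{\|B_j\|\}$ and $\{\|H_j\|\}$ are bounded.

ii) If $\tau_j\to0$, then $\sigma_j\to1$ and $\|x_{j+1}-z\|/\|x_j-z\|\to0$.

iii) Suppose that $\sum\tau_j^2<\infty$, or that $\sigma_j=1$ whenever this value is admissible. Then

$$\sum_j(\sigma_j-1)^2<\infty,\qquad\sum_j\frac{\|g_{j+1}\|^2}{\|g_j\|^2}<\infty,\qquad\sum_j\frac{\|x_{j+1}-z\|^2}{\|x_j-z\|^2}<\infty .$$

iv) If $\inf\tau_j>0$, the unit step is admissible for all large $j$. If $\ell_j=O(j)$, the same is true of Ritter's interpolation step

$$\sigma_j^*=\frac{g_j'H_jg_j}{2\big(F(x_j-H_jg_j)-F(x_j)+g_j'H_jg_j\big)} .$$

*Proof.* Put

$$\alpha_j=\lambda_j\Delta_j=\frac{s_j'B_js_j}{s_j'y_j}=\frac{\sigma_j}{1-\theta_j},\qquad\omega_j=\lambda_j\|\hat g_j\|^2,\qquad\psi_j=T_j-\log\det B_j\ge n .$$

By Lemma 4, $\alpha_j$ and $X_j$ are bounded. Multiplying (4.3) by $\lambda_j$, we find $X_j=\alpha_j+\omega_j+O(\varepsilon_j)$, so $\omega_j$ is bounded too. Moreover $\|\hat y_j\|^2/\Delta_j=1+O(\varepsilon_j)$ and $\lambda_jb_j\ge\omega_j/\|B_j\|$. Now (2.7) and (2.8) give

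$$\begin{aligned}\psi_{j+1}-\psi_j&=1-\alpha_j+\log\alpha_j-(1-\varphi_j)\omega_j-\log(1+\varphi_j\lambda_jb_j)+O(\varepsilon_j)\\&\le-\frac{(\alpha_j-1)^2+\omega_j}C+C\varepsilon_j .\end{aligned}$$

Hence $\{\psi_j\}$ is bounded, which completes the proof of i). In particular $X_j$ is bounded away from zero. Since $\omega_j=X_j\|\hat g_j\|^2/\|g_j\|^2$, summing the last inequality gives

$$\sum_j(\alpha_j-1)^2<\infty,\qquad\sum_j\frac{\|\hat g_j\|^2}{\|g_j\|^2}<\infty .\tag{4.5}$$

By (2.6), $\|g_{j+1}\|\le2\|\hat g_j\|+|\theta_j|\,\|g_j\|$. Also $\sigma_j=\alpha_j(1-\theta_j)$. Thus ii) holds, and the conclusions of iii) hold whenever $\sum\theta_j^2<\infty$. This covers the case $\sum\tau_j^2<\infty$.

Let $d_j=-H_jg_j$. Then $\|d_j\|=O(\varepsilon_j)$ and $\lambda_j\|d_j\|^2=1/\alpha_j+O(\varepsilon_j)$. Uniformly for $0<\sigma\le2$, Taylor's theorem gives

$$\frac{\nabla F(x_j+\sigma d_j)'d_j}{g_j'd_j}=1-\frac\sigma{\alpha_j}+O(\varepsilon_j),\qquad\frac{F(x_j+\sigma d_j)-F(x_j)}{\sigma g_j'd_j}=1-\frac\sigma{2\alpha_j}+O(\varepsilon_j).\tag{4.6}$$

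As $c<1/2$, the unit step satisfies (2.5) for large $j$. Let $\bar\theta_j$ be the first quotient in (4.6) for $\sigma=1$. By (4.5), $\sum\bar\theta_j^2<\infty$. If the unit step is taken whenever it is admissible, then for large $j$ either $\theta_j=\bar\theta_j$ or $|\theta_j|\le\tau_j<|\bar\theta_j|$. This completes iii). Since $\bar\theta_j\to0$, the first part of iv) follows as well.

Finally, (4.6) gives $\sigma_j^*=\alpha_j+O(\varepsilon_j)$. For $\sigma=\sigma_j^*$ the second quotient tends to $1/2$ and the first is $O(\varepsilon_j)$. It remains to see that $\varepsilon_j/\tau_j\to0$. This is clear if $\inf\tau_j>0$. Otherwise it follows from ii) and $\ell_j=O(j)$. ∎

## 5. Nonconvergence

In this section Condition 2 is assumed to fail. We construct iterates in the plane along which one entry of $B_j$ grows rapidly. The growth is produced by rescaling the gradient slightly at isolated iterates, a device that is used for the DFP method in [12]. We must also prevent the intermediate updates, which may be BFGS updates, from undoing this growth. The first lemma selects the iterations at which the growth takes place.

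**Lemma 5.** There are a set $\Gamma\subset\{2,3,\dots\}$ containing no two consecutive integers, numbers $v_j$, and a constant $C_0$ such that

$$v_j=0\ \ (j\notin\Gamma),\qquad\delta_j\le v_j\le\frac1{100}\ \ (j\in\Gamma),\qquad\sum_jv_j^2<\infty,$$

and

$$\sum_{i<j}v_i\ge16\,\ell_j-C_0\qquad\text{for all }j.$$

*Proof.* For each $N$ we maximize

$$\sum_{j\le N}\Big(\mu_je_j-\tfrac12(\mu_j-\delta_j)_+^2\Big)\qquad\text{subject to }\mu_1\ge\dots\ge\mu_N\ge0 .$$

The maximum is attained, because each term is bounded above and tends to $-\infty$ as $\mu_j\to\infty$. At a maximizer put $r_j=(\mu_j-\delta_j)_+$. Increasing $\mu_1,\dots,\mu_k$ by a common amount is a feasible variation, and so is multiplying $\mu$ by a positive scalar. Therefore

$$\sum_{j\le k}r_j\ge\sum_{j\le k}e_j\quad(k\le N),\qquad Q_N:=\sum_{j\le N}\mu_je_j=\sum_{j\le N}\mu_jr_j\ge\sum_{j\le N}r_j^2 .$$

In particular $\mu_1\le1+\sqrt{Q_N}$.

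Suppose that $\{Q_N\}$ is unbounded. For $m\ge1$ choose $N$ with $Q_N\ge4^m$, and let $\mu^{(m)}$ be $\mu/(2\sqrt{Q_N})$ extended by zeros. This sequence is nonincreasing and bounded by $1$, and

$$\sum_j(\mu_j^{(m)}-\delta_j)_+^2\le1,\qquad\sum_j\mu_j^{(m)}e_j\ge2^{m-1}.$$

By convexity, $\sum_m2^{-m}\mu^{(m)}$ satisfies Condition 2, contrary to our assumption.

Thus $\{Q_N\}$ is bounded. A diagonal subsequence of the maximizers converges to a nonincreasing sequence $\{\mu_j\}$. With $r_j=(\mu_j-\delta_j)_+$ it satisfies

$$\sum_{j\le k}r_j\ge\ell_{k+1}-\ell_1\quad\text{for all }k,\qquad\sum_j\mu_jr_j<\infty .$$

Define recursively $\bar v_j=\mu_j$ if $r_j>0$ and $\mu_j+\sum_{i<j}\bar v_i\le\sum_{i\le j}r_i$, and $\bar v_j=0$ otherwise. Since $r_j\le\mu_j$, induction shows that $0\le\sum_{i\le j}(r_i-\bar v_i)\le\mu_1$. Hence $\sum_{i<j}\bar v_i\ge\ell_j-\ell_1-\mu_1$. Summation by parts gives

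$$\sum\bar v_j^2=\sum\mu_j\bar v_j\le\sum\mu_jr_j<\infty.$$

Also $\bar v_j>\delta_j$ whenever $\bar v_j>0$.

Now run through the positive $\bar v_j$ in order of decreasing size, and keep an index unless one of its two neighbors has already been kept. Every discarded index has a kept neighbor whose value is at least as large. So the sum over the kept indices $i\le j$ is at least $\frac13\sum_{i<j}\bar v_i$. Let $\Gamma$ consist of all sufficiently large kept indices, and put $v_j=48\bar v_j$ on $\Gamma$. ∎

We next construct the iterates without reference to a function. Put $m_1=1$ and

$$m_{j+1}=1+v_j,\qquad\Delta_j=(m_j-1)^2+(m_{j+1}-1)^2+j^{-2}.$$

Then $1\le m_j\le1.01$, $m_j=1$ for $j\in\Gamma$, and $\sum\Delta_j<\infty$.

**Lemma 6.** There are positive definite $2\times2$ matrices $B_j$ and numbers $t_j$, $u_j$, $\theta_j$ with $t_1=1$, $u_1=0$ and $0<\theta_j\le\tau_j/100$ for which the following holds.

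i) The sequences $\{t_j\}$ and $\{u_j\}$ decrease. With $h_j=t_j-u_j$,

$$0<h_{j+1}\le h_j/4,\qquad t_{j+1}-u_j=\theta_jm_jh_j/m_{j+1}.$$

ii) Put $a_j=(1-\theta_j)\Delta_j$ and

$$g_j=m_j(1,t_j)',\qquad s_j=\frac{a_j}{m_jh_j}(u_j,-1)' .$$

Then $s_j$ is a positive multiple of $-H_jg_j$, $g_{j+1}'s_j=\theta_jg_j's_j$, and (2.3) holds.

*Proof.* Write $q_j=(1,u_j)'$. We maintain a representation

$$B_j=\lambda_jg_jg_j'+\Lambda_jq_jq_j',\qquad\lambda_j,\Lambda_j>0.\tag{5.1}$$

For linearly independent $g_j,q_j$, such a representation exists exactly when $q_j'H_jg_j=0$, and then $\lambda_j=1/g_j'H_jg_j$. Let $K_j=\lambda_jm_j^2+\Lambda_j$ be the first diagonal entry of $B_j$. We prove inductively that

$$K_j\ge10^6(j/\tau_j)^4,\tag{5.2}$$

$$\frac13\le\frac{\lambda_jm_j^2}{K_j}\le\frac23\quad(j\in\Gamma),\qquad\frac{\lambda_jm_j^2}{K_j}\le\frac1{50j^2}\quad(j\notin\Gamma).\tag{5.3}$$

We start with $\lambda_1=1$ and with $\Lambda_1$ so large that (5.2) and (5.3) hold for $j=1$ and $K_1\ge2\cdot10^6\exp(C_0/4)$.

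*The step.* Choose

$$\theta_j=(K_j\Delta_j)^{-1/2}\ \text{ if }j+1\in\Gamma,\qquad\theta_j=\tau_j/100\ \text{ otherwise}.$$

By (5.2) and $\Delta_j\ge j^{-2}$, in both cases $\theta_j\le\tau_j/100$ and $\theta_j^2\Delta_jK_j\ge1$. We have $q_j's_j=0$ and $g_j's_j=-a_j$, so $s_j$ is a positive multiple of $-H_jg_j$. Set

$$\hat m=\frac{m_{j+1}-\theta_jm_j}{1-\theta_j}\in[0.99,1.02],\qquad g_{j+1}=\theta_jg_j+(1-\theta_j)\hat mq_j .$$

Then $g_{j+1}=m_{j+1}(1,t_{j+1})'$ with $t_{j+1}$ as in i), and $t_{j+1}<t_j$. The symbols $\theta_j$ and $\Delta_j$ have the meaning of Section 2, and $\hat g_j=\hat mq_j$. Define $B_{j+1}$ by (2.3). Lemma 1 gives

$$\hat\lambda_j=\varphi_j\lambda_j+\frac{\Lambda_j}{\hat m^2},\qquad K_{j+1}=K_j+\lambda_j(\varphi_j\hat m^2-m_j^2)+\frac{(m_{j+1}-m_j)^2}{(1-\theta_j)^2\Delta_j}.\tag{5.4}$$

The last term lies in $[0,2]$.

*The vector $q_{j+1}$.* By (5.3), $\hat\lambda_j\ge K_j/4$. Hence $\kappa=1/(\theta_j\Delta_j\hat\lambda_j)$ is at most $4\theta_j$. By (2.6) and (2.9),

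$$(\hat g_j+\kappa\hat y_j)'H_{j+1}g_{j+1}=1/\hat\lambda_j-\kappa\theta_j\Delta_j=0 .$$

The first component of $\hat g_j+\kappa\hat y_j$ is $\hat m+\kappa(\hat m-m_j)\ge0.98$. Dividing by it, we obtain $q_{j+1}$, with

$$0<u_j-u_{j+1}=\frac{\kappa m_jh_j}{\hat m+\kappa(\hat m-m_j)}\le5\theta_jh_j .$$

Thus $0<h_{j+1}\le7\theta_jh_j\le h_j/4$, and (5.1) holds for $j+1$.

*Proof of (5.2).* If $j\in\Gamma$, then $m_j=1$, $\hat m\ge1+v_j$ and $\varphi_j\ge1-v_j$. So $\varphi_j\hat m^2-1\ge0.98v_j$, and (5.3) and (5.4) give $K_{j+1}\ge K_j\exp(v_j/4)$. If $j\notin\Gamma$, they give $K_{j+1}\ge(1-1/(50j^2))K_j$. By Lemma 5,

$$K_{j+1}\ge\frac{K_1}2\exp\Big(\frac14\sum_{i\le j}v_i\Big)\ge10^6\exp(4\ell_{j+1}),$$

which is (5.2) for $j+1$.

*Proof of (5.3).* If $j+1\notin\Gamma$, then (2.9) gives $\lambda_{j+1}\le1/(\theta_j^2\Delta_j)\le10^4(j/\tau_j)^2$, and (5.3) follows from (5.2). If $j+1\in\Gamma$, then $j\notin\Gamma$ and $m_{j+1}=1$. By (5.3) and (5.4), both $\hat\lambda_j$ and $K_{j+1}$ lie in $[0.9K_j,1.1K_j]$. By (2.9), $1/\lambda_{j+1}=1/\hat\lambda_j+1/K_j$. Hence $\lambda_{j+1}\in[0.47K_j,0.53K_j]$, and (5.3) follows again. ∎

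Now let $x_1=0$, $x_{j+1}=x_j+s_j$, $f_1=0$ and $f_{j+1}=f_j-a_j/2$. The sequence $\{f_j\}$ is bounded.

**Lemma 7.** There is a function $F\in C^\infty(E^2)$ which is bounded below, has a bounded and everywhere positive definite Hessian, and satisfies $F(x_j)=f_j$ and $\nabla F(x_j)=g_j$ for all $j$.

*Proof. Convexity of the data.* Put

$$\rho_{jk}=-\frac{g_j's_k}{a_k}=\frac{m_j(t_j-u_k)}{m_kh_k},\qquad D_{ij}=f_i-f_j-g_j'(x_i-x_j).$$

We have $\rho_{kk}=1$. For $j<k$, $t_j-u_k\ge h_{k-1}\ge4h_k$, so $\rho_{jk}\ge1$. For $j>k$, $t_j\le t_{k+1}$, so $\rho_{jk}\le1/4$. Since

$$D_{ij}=\sum_{k=j}^{i-1}\big(\rho_{jk}-\tfrac12\big)a_k\quad(i>j),\qquad D_{ij}=\sum_{k=i}^{j-1}\big(\tfrac12-\rho_{jk}\big)a_k\quad(i<j),$$

we obtain

$$D_{ij}\ge\frac14\sum_{\min(i,j)\le k<\max(i,j)}a_k.\tag{5.5}$$

By Lemma 6 i), $-1/2\le u_j\le0$, and $t_j$ converges geometrically to a limit $t$. Hence $\|g_j-(1,t)'\|^2\le C((m_j-1)^2+j^{-2})$. This is at most $Ca_j$ and, for $j\ge2$, at most $Ca_{j-1}$. With (5.5) we get

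$$\|g_i-g_j\|^2\le CD_{ij}.\tag{5.6}$$

For $k\ge j$ we have $t_j-u_k\ge h_j$, and so $-g_j's_k\ge h_j\|s_k\|/2$. Therefore $D_{ij}\ge h_j\|x_i-x_j\|/4$ for $i>j$. By this inequality and (5.5) we can choose $\eta_j\in(0,1]$ such that

$$4\eta_j\le\min\{D_{ij},D_{ji}\},\qquad4\eta_j\|x_i-x_j\|\le D_{ij}\qquad\text{for all }i\ne j.\tag{5.7}$$

*A strictly convex term.* Write $x=(\xi,\zeta)'$. The points $x_j$ lie in the cone $|\xi|\le-\zeta/2$. They tend to infinity, because $a_j/h_j\to\infty$. Let $\chi\in C^\infty(E^1)$ vanish on $(-\infty,0]$ and have its second derivative in $(0,1]$ on $(0,\infty)$. The function

$$R_k(x)=\chi(k+\zeta+\xi)+\chi(k+\zeta-\xi)$$

is nonnegative and convex, and it vanishes near all but finitely many $x_j$. Its Hessian is bounded, and is positive definite where $k+\zeta>|\xi|$. Summing the $R_k$ with sufficiently small positive coefficients, we obtain $R\in C^\infty$ with

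$$R\ge0,\qquad0\prec\nabla^2R\preceq I,\qquad R(x_j)\le\eta_j,\qquad\|\nabla R(x_j)\|\le\eta_j .$$

Replace $f_j,g_j$ by $\tilde f_j=f_j-R(x_j)$ and $\tilde g_j=g_j-\nabla R(x_j)$. By (5.6) and (5.7), the corresponding numbers $\tilde D_{ij}$ are at least $D_{ij}/2$, and $\|\tilde g_i-\tilde g_j\|^2\le CD_{ij}$.

*Extension.* Let $\Omega$ be a union of small disjoint balls centered at the $x_j$. On the $j$-th ball put $f(x)=\tilde f_j+\tilde g_j'(x-x_j)$. For $x$ in the $i$-th and $\bar x$ in the $j$-th ball,

$$f(x)-f(\bar x)-\nabla f(\bar x)'(x-\bar x)=\tilde D_{ij}+(\tilde g_i-\tilde g_j)'(x-x_i).$$

By (5.7) this is at least $D_{ij}/4$ if the $i$-th radius is at most a small fixed multiple of $\eta_i$. Thus $f$ satisfies (2.1) on $\Omega$ for some $L$.

We extend $f$ by the interpolation argument of [19]; see also [1]. The function

$$\Phi(g)=\sup_{x\in\Omega}\Big(g'x-f(x)+\frac{\|g-\nabla f(x)\|^2}{2L}\Big)$$

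is closed and strongly convex with modulus $1/L$, and $\Phi(0)$ is finite. For $g=\nabla f(\bar x)$, (2.1) shows that the supremum is attained at $\bar x$, so $\bar x\in\partial\Phi(g)$. The conjugate $F_0$ of $\Phi$ is therefore convex, has an $L$-Lipschitz gradient, and agrees with $f$ on $\Omega$. Moreover $F_0\ge-\Phi(0)$.

*Smoothing.* Let $\{\pi_k\}_{k\ge1}$ be a locally finite smooth partition of unity with compact supports. Let $F_k$ be the convolution of $F_0$ with an even nonnegative mollifier of small radius, and put $\hat F=\sum\pi_kF_k$. Then $\hat F\ge F_0$ by Jensen's inequality. Since $\sum\pi_k=1$,

$$\nabla^2\hat F=\sum_k\pi_k\nabla^2F_k+\sum_k\Big[\nabla\pi_k\nabla(F_k-F_0)'+\nabla(F_k-F_0)\nabla\pi_k'+(F_k-F_0)\nabla^2\pi_k\Big].$$

The first sum lies between $0$ and $LI$. Choose the $k$-th radius so small that, on the support of $\pi_k$, the $k$-th bracket has norm at most $2^{-k-1}$ times the smallest eigenvalue of $\nabla^2R$. Since $F_0$ is affine near each $x_j$, we can also arrange that $F_k=F_0$ near the finitely many $x_j$ in that support. Then $F=\hat F+R$ has all the required properties. ∎

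**Theorem 3.** Let $n\ge2$, $0<c<1/2$, a symmetric positive definite $B_1$, parameters $\varphi_j\in[0,1]$ and nonincreasing tolerances $\tau_j\in(0,1)$ be given. The following statements are equivalent.

i) Condition 2 holds.

ii) For every $F$ and $x_1$ satisfying Assumption 1, every infinite sequence generated under Condition 1 has $\liminf\|g_j\|=0$.

iii) Statement ii) holds for all $F\in C^\infty$ that are bounded below and have a bounded, everywhere positive definite Hessian.

iv) For all $\varepsilon,L,D>0$ there is $J$ with the following property. Let $F\in C^\infty$ have bounded level sets, with $0\prec\nabla^2F\preceq LI$ and $F(x_1)-F^*\le D$. Then any $J$ iterations satisfying Condition 1 give $\min_{j\le J}\|g_j\|<\varepsilon$.

*Proof.* By Theorem 1, whose proof uses only the first $J$ iterations, i) implies ii) and iv). Clearly ii) implies iii).

Suppose that i) fails. Lemmas 6 and 7 give a function of two variables and a sequence generated by the method with $\|g_j\|\ge1$. Condition 1 holds, because $0<\theta_j\le\tau_j$ and $F(x_{j+1})=F(x_j)+\frac12g_j's_j$. For $n>2$, add half the sum of the squares of the remaining variables, start these variables at zero, and extend the initial matrix by an identity block. A linear change of variables transforms the initial matrix into the prescribed one and preserves $\inf\|g_j\|>0$. Thus iii) fails.

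Let $x^{(i)}$ denote the components of $x$. Given $J$, add to this function

$$\sum_{i=1}^n\big(\chi(x^{(i)}-r)+\chi(-x^{(i)}-r)\big),$$

with $r$ so large that the first $J$ iterations are unchanged. The new function has bounded level sets. The bound on its Hessian increases by at most $1$, and $F(x_1)-F^*$ does not increase. Thus iv) fails as well. ∎

We conclude by verifying the examples of the introduction.

**Corollary.**

i) If $\tau_j$ is constant and $\varphi_j$ is nondecreasing, Condition 2 holds if and only if $\sum(1-\varphi_j)/j=\infty$.

ii) Let $\tau_j=\exp(-j^\gamma)$ with $\gamma>0$. If $\gamma\ge1/2$, Condition 2 holds for all parameters $\varphi_j\in[0,1]$. If $\gamma<1/2$, it fails for the DFP method.

iii) If $\tau_j$ is constant and $\varphi_j=1$ whenever $j$ is a square, Condition 2 fails, whatever the other parameters are.

*Proof.* i) Here $e_j=\log(1+1/j)$. If the series diverges, take $\mu_j=\delta_j$. Conversely, $\mu_j\le\delta_j+(\mu_j-\delta_j)_+$, and under Condition 2 the sum $\sum(\mu_j-\delta_j)_+e_j$ is finite by the Cauchy–Schwarz inequality.

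ii) For $\gamma\ge1/2$ take $\mu_j=1/(\sqrt j\,\log(j+2))$. For $\gamma<1/2$ we have $\sum e_j^2<\infty$, so $\sum\mu_j^2<\infty$ forces $\sum\mu_je_j<\infty$.

iii) The first requirement of Condition 2 gives $\sum_m\mu_{m^2}^2<\infty$. Hence $\sum_j\mu_je_j\le\sum_m2\mu_{m^2}\log(1+1/m)<\infty$. ∎
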